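# A transition from deterministic to random convergence rates for the centralized circumcentered-reflection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the epigraph of $|x|^\alpha$ touches a halfplane, the centralized circumcentered-reflection method (cCRM) converges linearly, although no Lipschitz error bound holds. We ask what happens when the order of contact depends on the direction. For the epigraph of $|x|^\alpha+|y|^\beta$, $1<\alpha<\beta$, and the halfspace below it, convergence is typically sublinear, and it changes character at $\alpha=3/2$. For $\alpha<3/2$ the iterates settle into a zigzag, and the error is asymptotic to an explicit constant times $k^{-\alpha/(2(\beta-\alpha))}$. For $\alpha>3/2$ the iteration is chaotic, and the error has order $k^{-\alpha(\alpha-1)/(\beta-\alpha)}$ up to logarithms. In that regime there is no asymptotic constant: the rescaled error converges only in distribution, to a nondegenerate law whose moments we compute. Both results hold for sets of starting points of Lebesgue density one at the solution. The case $\alpha=3/2$ is left open.

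**Keywords:** Convex feasibility · circumcentered-reflection method · tangential contact · expanding maps · limit law.

**MSC:** 65K05 · 90C25 · 37E10 · 60F05.

## 1 Introduction

Circumcentered reflections were proposed in [3] to speed up the Douglas–Rachford method. The centralized version of [4] finds a common point of two intersecting closed convex sets $X,Y\subset\mathbb R^n$ by iterating

$$z^{k+1}=T(z^k),\qquad T(z)=\operatorname{circ}\{z_C,R_X(z_C),R_Y(z_C)\}.$$

Here $R_X=2P_X-\mathrm{Id}$, $R_Y=2P_Y-\mathrm{Id}$, and $z_C$ is the midpoint of $P_YP_X(z)$ and $P_XP_YP_X(z)$.

Bello-Cruz [5] proved that cCRM is Q-quadratic for $\mathcal C^2$ boundaries, with a constant controlled by curvature divided by an error-bound modulus. When the sets only touch, this modulus vanishes. The epigraph example of the same paper shows that cCRM can then behave like Newton's method at a multiple root.

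**Theorem 1.1** ([5]). *Let $\alpha>1$, $X=\{(x,t):t\ge|x|^\alpha\}$ and $Y=\{(x,t):t\le0\}$. From $z^0=(x_0,0)\ne0$, the cCRM iterates satisfy $\|z^{k+1}\|/\|z^k\|\to1-1/\alpha$.*

A planar tangency has one order of contact, but a tangency in space can have two. We therefore consider

$$X=\{(x,y,t):t\ge f(x,y)\},\qquad Y=\{t\le0\},\qquad f(x,y)=|x|^\alpha+|y|^\beta,\quad1<\alpha<\beta. \tag{1}$$

Then $X\cap Y=\{0\}$. On the two horizontal axes, Theorem 1.1 gives the linear rates $1-1/\alpha$ and $1-1/\beta$. *What is the rate from a typical starting point?*

Neither linear rate survives. For $\alpha\ne3/2$ we prove that, typically,

$$\|z^k\|=k^{-\frac{\alpha}{\beta-\alpha}\max\{\frac12,\ \alpha-1\}+o(1)},$$

and we identify the leading term. It is deterministic for $\alpha<3/2$ (Theorem 3.1). For $\alpha>3/2$ it is random, and its law does not depend on how the starting point is sampled within the typical set (Theorem 3.5, the main result).

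The mechanism is as follows. The ratio $\xi=x/|y|^{\beta/\alpha}$ approximately follows Newton's method for $1+|\xi|^\alpha=0$, an equation with no real root. A 2-cycle of this Newton map attracts almost every orbit when $\alpha<3/2$, while the map is uniformly expanding when $\alpha>3/2$. In the second case the orbit occasionally comes very close to $\xi=0$. Such a visit reduces $|y|$ by a fixed factor, and these rare visits determine the rate.

The closest earlier analysis is [1], for the uncentralized method (CRM) on an epigraph and a supporting hyperplane. It proves linear convergence when $\liminf_{v\to0}f(v)/(\|v\|\|\nabla f(v)\|)>0$, which covers nonsingular Hessians and analytic radial profiles. It also contains a sublinear example. The function in (1) violates that condition.

There is a related literature on Polyak's step size. Sublinear behavior at quartic minima is observed numerically in [9], and [8, 9] obtain nearly linear rates by modifying the method. The instability of a worst-case zigzag on quadratics is studied in [12]. These works do not give the transition or the limit law proved here.

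Several of our tools are borrowed. Obtaining rates from renormalized dynamics is the theme of [14], and the chaos of Newton's method for $1+\xi^2$ is classical [15]. Our standard curves adapt Dolgopyat's standard pairs [10]. The waiting-time estimate is of a type familiar in hyperbolic dynamics [13]. Moment formulas like the one we obtain occur for self-similar Markov processes in [7].

Section 2 reduces cCRM to a planar map and studies the Newton map. Section 3 proves the two theorems, Section 4 gives examples, and Section 5 lists what remains open.

## 2 Preliminaries

Throughout, $X,Y$ are as in (1), and

$$a=\alpha-1,\qquad\lambda=\frac a\alpha,\qquad p=\frac{\alpha a}{\beta-\alpha},\qquad\mu=\min\Big\{\frac a2,\ ap,\ \frac14\Big\}.$$

Fix $0<\nu<\min\{\mu,p\}/10$. If $\alpha>3/2$, require also $(2a+1)\nu<a-\frac12$.

We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants may depend on $\alpha,\beta,\nu$ and on constants implicit in the hypotheses. The letter $c$ denotes a small positive constant that may decrease from line to line. The $\mu$-Hölder seminorm is written $[\,\cdot\,]$, and $\xi^{[a]}=\operatorname{sgn}(\xi)|\xi|^a$.

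We use three known facts.

**Lemma 2.1** (Background).

1. *The cCRM sequence is well defined, and $\|z^k\|$ is nonincreasing and tends to $0$* [4, Theorem 2.10].
2. *A $\mathcal C^{1+\mu}$ circle map with derivative greater than $1$ has a positive $\mu$-Hölder invariant probability density. The push-forwards of a probability density converge to it exponentially in the supremum norm, uniformly over densities of bounded Hölder norm* [2].
3. *Let $\Pi$ be an infinite, absolutely continuous measure on a bounded subinterval of $(0,\infty)$ with $\int t\,\Pi(dt)<\infty$. Put $\Phi(q)=\int(1-e^{-qt})\Pi(dt)$. Then $1/\Phi$ is the Laplace transform of an atomless measure $U$ on $[0,\infty)$, and $U([t,t+b])\to b/\Phi'(0)$ as $t\to\infty$ for each $b>0$.* This is the renewal theorem for the potential measure of a subordinator [6].

Let $M=(\mathrm{Id}+f\nabla f)^{-1}$ be the proximal map of $f^2/2$, and put $\mathcal N(v)=v-f(v)\nabla f(v)/\|\nabla f(v)\|^2$. The next lemma is the cCRM analogue of [1, Eq. (4.3)].

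**Lemma 2.2** (Reduction to the plane). *The operator $T$ maps $\mathbb R^3$ into $\{t=0\}$. For $v\ne0$, $T(v,0)=(S(v),0)$ with $S=\mathcal N\circ M^2$.*

*Proof.* We have $P_X(v,0)=(Mv,f(Mv))$. For any $z$, the point $P_YP_X(z)$ has the form $(v',0)$, and $v'=Mv$ if $z=(v,0)$. If $v'=0$, then $T(z)=0$.

Otherwise put $v''=Mv'$. The point $z_C$ has positive height and horizontal part $v''+\frac12f(v'')\nabla f(v'')$. The circumcenter is the projection of $z_C$ onto the intersection of $\{t=0\}$ with the plane tangent to $X$ over $v''$. This projection is $(\mathcal N(v''),0)$. ∎

We therefore take $z^0$ in $\{t=0\}$ and identify this plane with $\mathbb R^2$. A set $G$ has *density one* if $\operatorname{area}(G\cap[-r,r]^2)/(4r^2)\to1$ as $r\to0$.

The map $S$ commutes with both coordinate reflections, so we may assume $y>0$. Define

$$\xi=\frac{x}{y^{\beta/\alpha}},\qquad\varepsilon=\Big(\frac\beta\alpha\Big)^{1/a}y^{1/p},\qquad s=-\log\varepsilon,\qquad h=\frac{(1+|\xi|^\alpha)\,\varepsilon^{2a}}{|\xi|^{2a}+\varepsilon^{2a}}.$$

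Newton's map for $1+|\xi|^\alpha$ is

$$N(\xi)=\lambda\xi-\frac1{\alpha\,\xi^{[a]}}.$$

All estimates below are for sufficiently small $\varepsilon$. A function of $(\log|\xi|,s)$ is $O_*(B)$ if it extends holomorphically to a polydisc of fixed radius about each real point considered and is $O(B)$ there, with $B$ evaluated at the center. By Cauchy's estimates, its first and second derivatives are then $O(B)$ too.

**Lemma 2.3** (One step). *Where $x\neq0$ and $h<\beta$, the map $\mathcal N$ acts by*

$$\xi\mapsto\Big(N(\xi)+\frac h{\alpha\xi^{[a]}}\Big)\Big(1-\frac h\beta\Big)^{-\beta/\alpha},\qquad s\mapsto s-\frac1p\log\Big(1-\frac h\beta\Big). \tag{2}$$

*Suppose that $1\lesssim|\xi|\lesssim\varepsilon^{-a-\nu}$, or that $\alpha>3/2$ and $\varepsilon^{1+\nu}\lesssim|\xi|\lesssim1$. Then*

$$m:=y^{2a}\varepsilon^{2a^2}\big(|\xi|^{a-1}+|\xi|^{2a}\big)\lesssim\varepsilon^\mu,$$

*and $M^2$ changes $s$ by $O_*(\varepsilon^\mu h)$ and $\log|\xi|$ by $O_*(m+\varepsilon^\mu h)$.*

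*Proof.* Formula (2) follows from $f=y^\beta(1+|\xi|^\alpha)$, $\nabla f=\alpha y^{a\beta/\alpha}(\xi^{[a]},\varepsilon^a)$ and $y^{\beta/\alpha}=(\alpha/\beta)y\varepsilon^a$.

In the first range of $\xi$, $m\lesssim\varepsilon^{2a(p-\nu)}$. In the second, $m\lesssim\varepsilon^{2ap-\nu}$, because $2a^2+a-1\ge0$. Both bounds are $O(\varepsilon^\mu)$. Likewise $\|\nabla f\|^2\lesssim\varepsilon^\mu$.

The map $M^{-1}$ adds to $(\log|x|,\log y)$ the vector

$$\big(\log(1+\alpha f|x|^{\alpha-2}),\ \log(1+\beta fy^{\beta-2})\big)=\big(O_*(m),\ O_*(h\|\nabla f\|^2)\big).$$

Both entries are small, so the contraction principle inverts this map on a smaller polydisc with the same bounds. Apply this twice, and note that $(\log|\xi|,s)$ is an affine function of $(\log|x|,\log y)$. ∎

**Lemma 2.4** (Descent from large $\xi$). *There is $R>1$ with the following property. If $\varepsilon=e^{-s_0}$, $|\xi_0|\lesssim\varepsilon^{-a-\nu}$ and $\lambda^n|\xi_0|\ge R$, then $(\xi_n,s_n)=S^n(\xi_0,s_0)$ satisfies*

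$$\log|\xi_n|=\log(\lambda^n|\xi_0|)+O_*\big((\lambda^n|\xi_0|)^{-\alpha}+\varepsilon^\mu\big),\qquad s_n=s_0+O_*(\varepsilon^{a-\nu}).$$

*Proof.* For large $|\xi|$, one step adds $\log\lambda+O_*(|\xi|^{-\alpha}+h+m)$ to $\log|\xi|$ and $O_*(h)$ to $s$. Here $h\lesssim\varepsilon^{2a}|\xi|$ and $m\asymp y^{2a}\varepsilon^{2a^2}|\xi|^{2a}$.

While the complex orbit stays within a small fixed distance of $(\log(\lambda^k|\xi_0|),s_0)$, these errors are dominated by geometric series with the stated sums. For large $R$ and small $\varepsilon$, the sums are small enough to keep the orbit there. Induction on $k$ finishes the proof. ∎

We make $\mathbb R\cup\{\infty\}$ a smooth circle by using the chart $\hat\xi=-\operatorname{sgn}(\xi)|\xi|^{-1/a}$ at infinity. Near $\infty$ and near $0$, respectively, the $\hat\xi$-coordinate of $N(\xi)$ is

$$\hat\xi\,\big(\lambda-|\hat\xi|^{a\alpha}/\alpha\big)^{-1/a}\qquad\text{and}\qquad\alpha^{1/a}\xi\,(1-a|\xi|^\alpha)^{-1/a}. \tag{3}$$

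Also, $N$ maps each open half-line increasingly onto $\mathbb R$. Thus $N$ is a $\mathcal C^{1+\mu}$ circle covering of degree two with positive derivative. It has the 2-cycle $\pm\xi_*$, where $\xi_*=(2\alpha-1)^{-1/\alpha}$, and $N'(\pm\xi_*)=2a$.

**Lemma 2.5** (The Newton map).

1. *If $\alpha>3/2$, then $N$ is uniformly expanding for a smooth even metric on the circle.*
2. *If $\alpha<3/2$, then the basin of $\pm\xi_*$ is open and has full measure.*

*Proof.* By oddness, take $\xi>0$. With $q=(1+\xi^{-\alpha})/\alpha$,

$$N=(1-q)\xi,\qquad N'=aq,\qquad\xi N'=N+\xi^{-a}=\lambda(\xi+\xi^{-a}).$$

Let $I=\{\xi>0:a^2q^2\le q-1\}$. This set is empty when $a>1/2$. Put $A=0$ if $a\ge1$, and $A=(\alpha a^{2a})^{-1/\alpha}$ if $a<1$. For a small $\gamma>0$, define

$$V(\xi)=\max\{\lambda/2,\ \sqrt{A\xi},\ \xi,\ \gamma\xi^{\alpha/a}\}.$$

Then $|d\xi|/V(|\xi|)$ is a continuous positive metric on the circle. We claim that

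$$N'(\xi)V(\xi)>V(|N(\xi)|)\qquad\text{for }\xi\notin I. \tag{4}$$

We check the four terms of $V(|N|)$.

*First and fourth terms.* We have $N'V\ge\xi N'>\lambda/2$. As $\xi\to\infty$, $N'\xi^{\alpha/a}/|N|^{\alpha/a}\to\lambda^{-1/a}>1$, which handles the fourth term for large $\xi$. On the remaining bounded range, $|N|^{\alpha/a}/N'$ is bounded. Hence $N'\lambda/2\ge2\gamma|N|^{\alpha/a}$ there if $\gamma$ is small. These estimates also give strict expansion at $0$ and $\infty$.

*Middle terms, $q>1$.* If $a\ge1$, then $\xi N'>|N|$, which suffices. Let $a<1$. The inequality $N'\sqrt{A\xi}>\sqrt{A|N|}$ says exactly that $\xi\notin I$. Since $\xi^{-\alpha}=\alpha q-1$, the inequality $N'\sqrt{A\xi}>|N|$ is equivalent to

$$\frac{(1-1/q)^{2\alpha}}{\alpha q-1}<\frac{a^2}\alpha.$$

The left side is less than $(q-1)/(\alpha q^2)$, so this holds off $I$.

*Middle terms, $q\le1$.* Here $\xi N'>N\ge0$. It remains to prove $(\xi N')^2>AN$ when $a<1$ and $q<1$. Write $\xi=a^{-1/\alpha}b$ with $b>1$. Then

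$$\frac{(\xi N')^2}N=a^{a/\alpha}\frac{(b+ab^{-a})^2}{\alpha(b-b^{-a})}\ge a^{a/\alpha}\frac{(b+a/b)^2}{\alpha(b-1/b)}\ge2a^{a/\alpha}.$$

The last step uses the identity

$$(b+a/b)^2-2\alpha(b-1/b)=(b-1/b-\alpha)^2+(1-a^2)(1-b^{-2}).$$

Finally, $2a^{a/\alpha}>A$ means $a^{-3a}<\alpha2^\alpha$. For $a\ge\frac12$ this follows from $a^{-3a}\le e^{3/e}<4$. For $a\le\frac12$, the tangent at $0.23$ to the concave function $-3a\log a$ gives

$$-3a\log a\le0.69+1.41a<\log2+1.5a\le\log(\alpha2^\alpha).$$

This proves (4). If $\alpha>3/2$, compactness makes the expansion uniform, and it persists for a nearby smooth even metric.

Now let $\alpha<3/2$. For $q>1$ write $q-1=e^{2t}$. Then $I=\{2a\cosh t\le1\}$, $\xi^{-\alpha}=\alpha e^{2t}+a$, and $\xi_*$ corresponds to $t=0$. For $t>0$ in $I$,

$$(1+2a)\tanh(at)<2at\le t/\cosh t<\tanh t.$$

Rearranging gives $\alpha\sinh((1-a)t)>a\sinh((1+a)t)$, that is,

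$$|N(\xi)|^{-\alpha}=e^{-2\alpha t}(\alpha e^{2t}+a)>\alpha e^{-2t}+a.$$

For $t<0$ in $I$ the inequality is reversed. Since $|N|$ is decreasing where $q>1$, the parameter of $|N(\xi)|$ lies strictly between $0$ and $-t$. Hence $\pm I$ lies in the basin, which is open because $2a<1$.

By (4), the complement of the basin is a compact, invariant, uniformly expanding set. If it had positive measure, bounded distortion at a density point would show that it contains an interval. The images of that interval would stay in the complement and grow until they covered the circle, a contradiction. ∎

## 3 Deterministic and random rates

We begin below the threshold.

**Theorem 3.1** (Deterministic rate). *Let $1<\alpha<3/2$ and $\beta>\alpha$. For all $z^0$ in an open set of density one,*

$$\|z^k\|\sim\Big(\frac{4\beta(\beta-\alpha)}{\alpha^2}\,(2\alpha-1)^{1-2/\alpha}\,k\Big)^{-\frac{\alpha}{2(\beta-\alpha)}}.$$

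*Proof.* By Lemma 2.3, $S$ sends $\xi$ to $N(\xi)+o(1)$ as $y\to0$, uniformly on compact subsets of $\mathbb R\setminus\{0\}$, and it decreases $y$ there. Since $|N'(\xi_*)|<1$, the set $\{\,||\xi|-\xi_*|<\gamma,\ 0<y<y_*\}$ is invariant for small $\gamma$ and sufficiently small $y_*$.

An orbit in this set has $y_k\to0$, hence $|\xi_k|\to\xi_*$ and $\|z^k\|\sim y_k$. Moreover,

$$\log\frac{y_k}{y_{k+1}}\sim\frac{h_k}\beta\sim\frac{2\beta}\alpha\,\xi_*^{2-\alpha}\,y_k^{2(\beta-\alpha)/\alpha}.$$

So the increments of $y_k^{-2(\beta-\alpha)/\alpha}$ tend to $4\beta(\beta-\alpha)\alpha^{-2}\xi_*^{2-\alpha}$, which gives the formula. The starting points whose orbits enter the invariant set form an open set.

Take $z^0$ uniform on $(0,r)^2$ and fix a large $R$. With probability $1-o(1)$ we have $R\le\xi_0\le\varepsilon^{-a-\nu}$. Choose $n$ with $\lambda^n\xi_0\in[R,R/\lambda)$. By Lemma 2.4, $\partial\log\xi_n/\partial\log\xi_0\in[\frac12,2]$ for each fixed $n$. The density of $\log x$ is $x/r$, whose bounds over these ranges form a geometric series. Hence $\xi_n$ lies in a fixed compact interval, with a density bounded independently of $r$.

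By Lemma 2.5, a compact subset of the basin fills all but an arbitrarily small part of that interval. For small $y$, orbits from this compact subset enter the invariant set. This proves density one. ∎

For the rest of this section, $\alpha>3/2$. Let $\theta\in\mathbb R/\mathbb Z$ be normalized arclength for the metric of Lemma 2.5, with $\theta=0$ at $\xi=\infty$ and $\theta=\frac12$ at $\xi=0$. In this coordinate $N$ lifts to a map $F$ with $F'>1$, $F(0)=0$ and $F(\frac12)=1$. Let $\rho_F$ be its invariant density. Then

$$c_\alpha=\rho_F(\tfrac12)\,\frac{d\theta}{d\xi}(0)>0$$

is the value at $\xi=0$ of the invariant probability density of $N$ on $\mathbb R$. Define

$$\chi(\eta)=-\frac1p\log\Big(1-\frac1{\beta(1+\eta^{2a})}\Big),\qquad\Phi(q)=2c_\alpha\int_0^\infty\big(1-e^{-q\chi(\eta)}\big)\,d\eta. \tag{5}$$

The integral converges for every real $q$ because $2a>1$.

Give a point the digit $0$ on $[0,\frac12)$ and the digit $1$ on $[\frac12,1)$. For a finite word $b$, let $I_b$ be the interval of points whose $F$-itinerary begins with $b$. Bounded distortion gives $|I_{bb'}|\asymp|I_b||I_{b'}|$.

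The intervals $I_{01^j}$ and $I_{10^j}$ meet at $\frac12$ and have equal length. Given $\varepsilon$, let $j$ be the least integer for which this length is at most $\varepsilon^{1/2+\nu}$, and call the length $w(\varepsilon)$. Then $w(\varepsilon)\asymp\varepsilon^{1/2+\nu}$ and $j\asymp\log(1/\varepsilon)$. By the choice of $\nu$, every $w\asymp\varepsilon^{1/2+\nu}$ satisfies

$$(\varepsilon/w)^{2a}\lesssim w\varepsilon^c,\qquad w\varepsilon^{-\nu}+\varepsilon^{a-\nu}\lesssim\varepsilon^{1+c}/w. \tag{6}$$

We will follow the orbit from one visit near $\theta=\frac12$ to the next.

**Definition 3.2** (Standard and exit curves). A *curve* is a $\mathcal C^1$ graph $s=g(\theta)$ over an interval $J$, together with a probability density $\rho$ on $J$.

It is *standard*, of width $w$ and level $\varepsilon=e^{-g(1/2)}$, if $J=[\frac12-w,\frac12]$ or $J=[\frac12,\frac12+w]$, and

$$C_0^{-1}\le w\varepsilon^{-1/2-\nu}\le C_0,\qquad|g'|\le1,\qquad[g']\le1/w,\qquad[\log\rho]\le w^{-\mu/2}.$$

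It is an *exit curve at scale $\varepsilon$* if, with $w=w(\varepsilon)$, we have $w\le|\theta|\lesssim w$ on $J$, and

$$|g+\log\varepsilon|\le\chi(0)+1,\qquad w|g'|+w\rho\lesssim\varepsilon^{-\nu},\qquad[wg']+[\log\rho]\le1/w.$$

The constant $C_0$ is fixed in the next proof and depends only on $\alpha,\beta,\nu$.

**Lemma 3.3** (Return). *Consider an exit curve at scale $\varepsilon$, and let $w=w(\varepsilon)$. Outside a set of probability $O(\varepsilon^{1+c}/w)$, it splits into finitely many intervals. Each of these, with its conditional density, is mapped by an iterate $S^\tau$ onto a standard curve of width $w(1+O(\varepsilon^c))$.*

*Let $D$ be the change of $s$ under $S^\tau$, and set $\tau=D=0$ on the discarded set. Then*

$$\tau\le\frac{\log^4(1/\varepsilon)}w,\qquad\mathbb E\tau=\frac{1+O(\varepsilon^c)}{2\rho_F(\frac12)w},\qquad|D|\lesssim\varepsilon^c,\qquad\mathbb E|D|\lesssim\frac{\varepsilon^{1+c}}w.$$

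*Proof. Step 1: an auxiliary map.* Let $d=\operatorname{dist}(\theta,\frac12\mathbb Z)$. Thus $d\asymp|\xi|$ for $|\xi|\le1$, and $d\asymp|\xi|^{-1/a}$ for $|\xi|\ge1$. Consider the region $d\ge w/8$, $|s+\log\varepsilon|\le\chi(0)+3$. Using $2a>1$ and $2a^2>\frac12$, we find there

$$h\lesssim(\varepsilon/d)^{2a},\qquad dh\lesssim w(\varepsilon/w)^{2a},\qquad dm\lesssim y^{2a}\varepsilon^{1/2}\lesssim w\varepsilon^\mu.$$

By Lemma 2.3, the new value of $\xi$ is $N(\xi)(1+O_*(h+m))$ near $0$ and $\infty$, and $N(\xi)+O_*(h+m)$ elsewhere. Write $S(\theta,s)=(F(\theta)+E_1,\ s+E_2)$. By (3) and Cauchy's estimates, for $i+l\le2$,

$$|\partial_\theta^i\partial_s^lE_1|\lesssim d^{1-i}(h+m)\lesssim\varepsilon^\mu w^{1-i},\qquad|\partial_\theta^i\partial_s^lE_2|\lesssim(\varepsilon/d)^{2a}w^{-i}. \tag{7}$$

Multiply $E_1,E_2$ by a smooth cutoff supported in this region and equal to $1$ where $d\ge w/4$ and $|s+\log\varepsilon|\le\chi(0)+2$. It can be chosen to preserve (7). Until Step 5 we iterate this auxiliary map.

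In the coordinates $\theta$ and $\zeta=w(s+\log\varepsilon)$, the map is $(F(\theta),\zeta)+E$, where derivatives of $E$ of order $i\le2$ are $O(\varepsilon^\mu w^{1-i})$. Interpolation gives $\|E\|_{\mathcal C^{1+\mu}}\lesssim\delta:=\varepsilon^{\mu/3}$. The gradient of the second component of $E$ is $O((\varepsilon/w)^{2a})$.

Since $E$ vanishes for $d\le w/8$ and $|E|=o(w)$, each strip $i/2\le\theta<(i+1)/2$ is mapped into $i\le\theta<i+1$, with boundary lines going to boundary lines.

*Step 2: regularity of the images.* Lift $\theta$ to $\mathbb R$. Write the $k$th image as $\zeta=g_k(\theta)$ with density $\rho_k$. Put $A_k=\sup|g_k'|$, $B_k=[g_k']$ and $L_k=[\log\rho_k]$. Note that $\delta\varepsilon^{-2\nu}\to0$. While $A_k\lesssim\varepsilon^{-\nu}$, the induced map $\varphi_k$ of the $\theta$-coordinate satisfies

$$\varphi_k'=F'+O(\delta\varepsilon^{-\nu}),\qquad[\varphi_k']\lesssim1+\delta B_k.$$

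We have $\rho_{k+1}\circ\varphi_k=\rho_k/\varphi_k'$ and $g_{k+1}'\circ\varphi_k=\big(g_k'+\nabla(wE_2)\cdot(1,g_k')\big)/\varphi_k'$. Hence, for a fixed $\Lambda\in(1,\min F')$,

$$A_{k+1}\le\frac{A_k}\Lambda+O\big((\varepsilon/w)^{2a}\big),\qquad B_{k+1}\le\frac{B_k}\Lambda+O(A_k+\delta),\qquad L_{k+1}\le\frac{L_k}{\Lambda^\mu}+O(1+\delta B_k).$$

By induction, all images are graphs with $A_k\lesssim\varepsilon^{-\nu}$. Take $n=\lceil C_1\log(1/\varepsilon)\rceil$ with $C_1$ large. For $k\ge n$,

$$A_k\lesssim(\varepsilon/w)^{2a},\qquad B_k\lesssim\delta,\qquad L_k\lesssim1. \tag{8}$$

Cut the $n$th image at the integers and discard its two end pieces, which have probability $O(\varepsilon)$. Let $b_0,b_1,\dots$ be the digits of the auxiliary orbit. On the remaining set, conditioning on $b_0,\dots,b_{k-1}$ with $k\ge n$ gives at time $k$ a graph over a whole unit interval that satisfies (8). Call such a graph *full*.

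*Step 3: comparison with $F$.* Let $b$ be a word of length $l\lesssim\log(1/\varepsilon)$, and let $F_b:[0,1)\to I_b$ be the corresponding inverse branch of $F^l$. Suppose a point on a graph of slope $O(\varepsilon^{-\nu})$ has itinerary $b$. By backward contraction, its coordinates $\theta_0,\dots,\theta_l$, taken mod $1$, lie within $O(\delta)$ of the $F$-orbit of $F_b(\theta_l)$. Therefore

$$d\theta_0/d\theta_l=(1+O(\varepsilon^c))\,F_b'(\theta_l). \tag{9}$$

So the points of the graph with itinerary $b$ occupy length $O(|I_b|)$. On a full graph with density $\rho$, they have length $(1+O(\varepsilon^c))|I_b|$ and probability $(1+O(\varepsilon^c))\int_{I_b}\rho$.

Let $\mathcal H_k$ be the event that $b_k\cdots b_{k+j}$ is $01^j$ or $10^j$. Applying (9) to horizontal graphs gives two facts. First, $\mathcal H_k$ occurs whenever $\theta_k$ is within $w/2$ of $\frac12$ mod $1$. Second, every itinerary on the exit curve starts with $j-O(1)$ equal digits.

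The event $\mathcal H_k$ requires $b_k\ne b_{k+1}$, so its pattern overlaps that initial run in at most one digit. The relevant intervals $I_b$ thus have total length $O(w^2)$. Since $\rho\lesssim\varepsilon^{-\nu}/w$, we get $\mathbb P(\mathcal H_k)\lesssim w\varepsilon^{-\nu}$ for $k<n$. We will discard these events, which (6) permits.

*Step 4: the waiting time.* Condition on a full piece of the $n$th image, and let $\tau$ be the first $k\ge n$ at which $\mathcal H_k$ occurs. Let $\kappa$ be the invariant measure of $I_{01^j}\cup I_{10^j}$, so that $\kappa=2\rho_F(\frac12)w(1+O(\varepsilon^c))$. For $k\ge n$ and $l>k$, Step 3 and Lemma 2.1(2) give

$$\mathbb P(\mathcal H_k\mid b_{<k})\asymp w,\qquad\mathbb P(\mathcal H_{k+n}\mid b_{<k})=\kappa(1+O(\varepsilon^c)),\qquad\mathbb P(\mathcal H_k\cap\mathcal H_l\mid b_{<k})\lesssim w^2.$$

The last bound holds because two patterns overlap in at most one digit. The first gives $\mathbb P(\tau>n+(j+1)i)\le(1-cw)^i$.

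Put $n'=n+j+1$. For $k\ge n+2n'$, the event $\{\tau>k-n'\}$ depends only on $b_{<k-n}$. Thus

$$\begin{aligned}\mathbb P(\tau=k)&=\mathbb P(\tau>k-n',\,\mathcal H_k)-\sum_{k-n'<i<k}\mathbb P(\tau=i,\,\mathcal H_k)\\&=\kappa(1+O(\varepsilon^c))\,\mathbb P(\tau>k-n')+O(n'w^2)\,\mathbb P(\tau>k-2n').\end{aligned}$$

Since $\mathbb P(\tau<n+2n')\lesssim n'w$, summing over $k$ gives $\kappa\,\mathbb E\tau=1+O(\varepsilon^c)$.

Now discard $\{\tau>w^{-1}\log^4(1/\varepsilon)\}$, whose probability is smaller than any power of $\varepsilon$, and the events $\mathcal H_k$ with $k<n$. By the tail bound, all the discards together change $\mathbb E\tau$ by a relative amount $O(\varepsilon^c)$.

*Step 5: back to $S$.* Before time $\tau$, a retained orbit stays at distance at least $w/2$ from $\frac12$. It also stays that far from $0$, because it starts at distance at least $w$ and the map expands near both preimages of $0$.

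By (6) and (7), the total change of $s$ is $O(\tau(\varepsilon/w)^{2a})=O(\varepsilon^c)$. So the cutoff equals $1$ along the orbit, and it is an orbit of $S$.

For $k\ge n$, the density of $\theta_k$ mod $1$ is bounded. Integrating (7) gives

$$\mathbb E|D|\lesssim n(\varepsilon/w)^{2a}+\frac{\log^4(1/\varepsilon)}w\int_{w/8}^1(\varepsilon/t)^{2a}\,dt\lesssim\frac{\varepsilon^{1+c}}w.$$

Finally, partition the retained set by the word $b_0\cdots b_{\tau+j}$. This word determines both $\tau$ and whether the point is retained. By Step 3, each part is mapped at time $\tau$ onto a graph over an interval with endpoint $\frac12$ and length $w(1+O(\varepsilon^c))$. By (6) and (8), this graph satisfies the regularity bounds for a standard curve. Its level is within a factor $e^{\chi(0)+2}$ of $\varepsilon$, which fixes $C_0$. ∎

To a standard curve of width $w$ and level $\varepsilon$ we attach the numbers

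$$\bar\tau=\frac1{2\rho_F(\frac12)w},\qquad u=\varepsilon\bar\tau.$$

Set $K=\chi(0)+3$.

**Lemma 3.4** (One cycle). *Outside a set of probability $O(u\varepsilon^c)$, a standard curve splits into finitely many intervals, each mapped by an iterate $S^\tau$, $\tau\ge1$, onto a standard curve. Let $\varepsilon'$ and $\bar\tau'$ belong to the new curve, and let $\Delta=\log(\varepsilon/\varepsilon')$. Set $\tau=\bar\tau'=\Delta=0$ on the discarded set. Then*

$$|\Delta|\le K,\qquad\tau+\bar\tau'\lesssim\bar\tau\log^4(1/\varepsilon),\qquad\mathbb E(\tau-\bar\tau')=O(\bar\tau\varepsilon^c). \tag{10}$$

*For every Lipschitz function $\psi$ on $[-K,K]$ with $\psi(0)=0$,*

$$\mathbb E\,\psi(\Delta)=u\Big(2c_\alpha\int_0^\infty\psi(\chi(\eta))\,d\eta+O(\varepsilon^c\operatorname{Lip}\psi)\Big). \tag{11}$$

*Proof.* Put $\eta=|\xi|/\varepsilon$ and $\ell=\log\eta$. The variable $\eta$ has density $2c_\alpha u(1+O(\varepsilon^c))$ on an interval $(0,\eta_{\max})$ with $\eta_{\max}\asymp w/\varepsilon$. Along the curve, $s+\log\varepsilon$ and $ds/d\ell$ are $O(w)$, and $ds/d\ell$ has bounded Hölder seminorm in $\ell$.

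Discard $\{\eta<\varepsilon^\nu\}$. The first factor in the formula for $\xi$ in (2) equals

$$\xi-\frac{(1+|\xi|^\alpha)\xi^{[a]}}{\alpha(|\xi|^{2a}+\varepsilon^{2a})}=-\frac{\xi^{[a]}}{\alpha(|\xi|^{2a}+\varepsilon^{2a})}\Big(1+O_*\big(|\xi|^\alpha(1+\eta^{-2a})\big)\Big).$$

So Lemma 2.3 shows that one step of $S$ leads to

$$\log|\xi_1|=-\log(\alpha\varepsilon^a)-H(\ell)+O(\varepsilon^\mu),\qquad s_1=s+\chi(\eta)+O\Big(\frac{\varepsilon^\mu}{1+\eta^{2a}}\Big), \tag{12}$$

where

$$H(\ell)=\log(\eta^a+\eta^{-a})+\frac\beta\alpha\log\Big(1-\frac1{\beta(1+\eta^{2a})}\Big).$$

The $\ell$-derivatives of the errors in (12) are $O(\varepsilon^\mu)$ and have bounded Hölder seminorms. With $b=1-1/\beta$,

$$H'(\ell)=a\,\frac{(\eta^{2a}-1)(\eta^{2a}+b)+2\eta^{2a}/\alpha}{(\eta^{2a}+1)(\eta^{2a}+b)}.$$

The numerator is a monic quadratic in $\eta^{2a}$ with negative constant term. Hence $H'$ has exactly one zero $\ell_*$, and this zero is simple. Also $H'\to\pm a$ as $\ell\to\pm\infty$.

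Discard $\{|\ell-\ell_*|<\varepsilon^\nu\}$. The probability lost so far is $O(u\varepsilon^\nu)$, and $\varepsilon^\nu\lesssim|H'|\lesssim1$ on the rest. Cut the rest into intervals of $\ell$-length between $\frac12$ and $1$.

On each interval, $w^{-a}\lesssim|\xi_1|\lesssim\varepsilon^{-a}$, and $|\xi_1|$ varies by a bounded factor. Apply Lemma 2.4 with the least $n\ge0$ such that $\lambda^n\max|\xi_1|\le c_1w(\varepsilon)^{-a}$, where $c_1$ is a small constant. Then $n\lesssim\log(1/\varepsilon)$, and the image satisfies

$$w(\varepsilon)\le|\theta|\lesssim w,\qquad w\varepsilon^\nu\lesssim|d\theta/d\ell|\lesssim w,\qquad|ds/d\ell|\lesssim1.$$

As functions of $\ell$, the quantities $w^{-1}d\theta/d\ell$, $ds/d\ell$ and the logarithm of the density of $\ell$ have bounded Hölder seminorms. Changing the parameter to $\theta$ gives

$$w|g'|+w\rho\lesssim\varepsilon^{-\nu},\qquad[wg']+[\log\rho]\lesssim\varepsilon^{-2\nu}(w\varepsilon^\nu)^{-\mu}=o(1/w).$$

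Thus the image is an exit curve at scale $\varepsilon$. Lemma 3.3 supplies the partition and (10).

On the retained set, $\Delta-\chi(\eta)$ is the sum of four terms:

- the error in (12);
- an $O(\varepsilon^{a-\nu})$ change during the descent;
- the quantity $D$ of Lemma 3.3;
- an $O(w)$ term from the variation of $s$ on the two standard curves.

By (6), each has expected absolute value $O(u\varepsilon^c)$. Since $\int_{\eta_{\max}}^\infty\chi\lesssim(\varepsilon/w)^{2a-1}\lesssim\varepsilon^c$, formula (11) follows. ∎

**Theorem 3.5** (Random rate). *Let $3/2<\alpha<\beta$ and $p=\alpha(\alpha-1)/(\beta-\alpha)$. There is a bounded measurable set $G$ with $\operatorname{area}([-r,r]^2\setminus G)=O(r^{2+c})$ as $r\to0$, for which the following hold.*

1. *For every $z^0\in G$ and all large $k$,*
$$(\log k)^{-3p}\le k^p\|z^k\|\le(\log k)^{3p}.$$
2. *If $z^0$ is uniformly distributed on any subset of $G$ of positive area, then*
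$$k^p\|z^k\|\longrightarrow(\alpha/\beta)^{\alpha/(\beta-\alpha)}Z^p\quad\text{in distribution}.$$
*Here $Z$ is positive and nonconstant. With $\Phi$ as in (5), its law is determined by*
$$\mathbb EZ^i=\frac{(i-1)!}{\Phi'(0)\,\Phi(1)\cdots\Phi(i-1)},\qquad i=1,2,\dots \tag{13}$$
3. *For almost every $z^0\in G$, the sequence $k^p\|z^k\|$ has no limit.*

*Proof.* Put $e_k=(\beta/\alpha)^{1/a}\|z^k\|^{1/p}$. Assertion 2 says that $ke_k\to Z$ in distribution.

*Step 1: the set $G$.* Let $z^0$ be uniform on $(0,r)^2$ with $r$ small, and condition on $y$. Discard the values of $y$ with $r/y>\varepsilon^{-\nu}$, and the values of $x$ with $\xi<w(\varepsilon)^{-a}$. This costs probability $O(r^c)$.

Cut the remaining range of $\log x$ into intervals of length between $\frac12$ and $1$. As in the previous proof, Lemma 2.4 turns them into exit curves. Lemma 3.3 then gives standard curves, at a further cost $O(r^c)$. Call this stage $0$, and apply Lemma 3.4 repeatedly. All cuts can be made by fixed rules, measurably in $y$.

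Let $\mathcal F_n$ be generated by the initial value of $y$ and the partitions through stage $n$. For a point retained at stage $n$, let $\tau_n$ be the total number of iterations so far. Let $\varepsilon_n=e^{-s_n}$, $\bar\tau_n$ and $u_n$ belong to its current curve. After a discard, freeze $s_n$ and $\tau_n$, and set $\bar\tau_n=u_n=0$. Let $G_r$ be the set of points never discarded.

At retained stages, $e_{\tau_n}=\varepsilon_n(1+O(\varepsilon_n^c))$. By Lemma 2.1(1), all levels are therefore small, $\varepsilon_n\to0$ on $G_r$, and

$$s_l\ge s_n-O(\varepsilon_n^c)\qquad(l\ge n). \tag{14}$$

For each fixed real $q$, (11) gives

$$\mathbb E[\varepsilon_n^q-\varepsilon_{n+1}^q\mid\mathcal F_n]=u_n\varepsilon_n^q\big(\Phi(q)+O_q(\varepsilon_n^c)\big). \tag{15}$$

Note that $\Phi(q)$ has the sign of $q$. Summing (15) with $q=c$ yields $\mathbb E[\sum_{l\ge n}u_l\varepsilon_l^c\mid\mathcal F_n]\lesssim\varepsilon_n^c$. By Lemma 3.4, a point retained at stage $n$ thus satisfies

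$$\mathbb P(\text{later discard}\mid\mathcal F_n)\lesssim\varepsilon_n^c. \tag{16}$$

Hence $\mathbb P(G_r)=1-O(r^c)$. Up to a null set, $G$ will be the union of the sets $G_r$ over small dyadic $r$, together with their reflections. It suffices to prove assertions 1 and 2 on each $G_r$.

*Step 2: passage times.* Let $n(\sigma)$ be the first stage at which $s_n\ge\sigma$ or the point is discarded. Put $\Sigma_\sigma=\sum_{n<n(\sigma)}\bar\tau_n$. For $\frac12\le b\le2$, summing (15) with $q=-b$ up to $n(\sigma)$ gives

$$\mathbb E\sum_{n<n(\sigma)}u_n\varepsilon_n^{-b}\lesssim e^{b\sigma}. \tag{17}$$

In particular, $\mathbb E\Sigma_\sigma\lesssim e^\sigma$.

We have $\bar\tau_n\lesssim\varepsilon_n^{-0.6}$. By (10), the variable $\tau_{n+1}-\tau_n-\bar\tau_{n+1}$ has conditional mean $O(u_n\varepsilon_n^{c-1})$ and conditional second moment $O(u_n\varepsilon_n^{-1.7})$. Split its sum over $n<n(\sigma)$ into the sum of conditional means and a martingale. Then (17) gives

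$$\mathbb E\,|\tau_{n(\sigma)}-\tau_0-\Sigma_\sigma|\lesssim e^{(1-c)\sigma}. \tag{18}$$

We also need a lower bound on $\Sigma_\sigma$. On $G_r\cap\{s_0<\sigma-K-1\}$, the variable $s_n$ rises by at least $1$ between stages $n(\sigma-K-1)$ and $n(\sigma)$. At these stages $\varepsilon_n\lesssim e^{-\sigma}$ by (14). So if $\Sigma_\sigma\le te^\sigma$, the corresponding $u_n$ sum to at most $Ct$, for a constant $C$.

Apply (11) with $\psi=|\cdot|$, starting at stage $n(\sigma-K-1)$ and stopping before the sum of the $u_n$ exceeds $Ct$. The expected total variation of $s_n$ over this period is $O(t)$. By Markov's inequality,

$$\mathbb P\big(G_r,\ s_0<\sigma-K-1,\ \Sigma_\sigma\le te^\sigma\big)\lesssim t. \tag{19}$$

Apply the Borel–Cantelli lemma along integer $\sigma$, using (17)–(19). Almost surely on $G_r$,

$$\sigma^{-2}e^\sigma\lesssim\tau_{n(\sigma)}\lesssim\sigma^2e^\sigma\qquad\text{for all large integers }\sigma.$$

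Since $e_k$ is nonincreasing and $e_{\tau_{n(\sigma)}}\asymp e^{-\sigma}$, assertion 1 follows after removing a null set.

*Step 3: occupation measures.* Let $U$ be the measure of Lemma 2.1(3), with $\Pi$ the image of $2c_\alpha\,d\eta$ under $\chi$. At a retained stage, define

$$U_n(B)=\mathbb E\Big[\sum_{l\ge n}u_l\,\mathbf 1_B(s_l-s_n)\,\Big|\,\mathcal F_n\Big].$$

By (14), $U_n$ is supported on $[-1,\infty)$. Sum (15) and use (16) for the terminal value. This shows that the Laplace transform of $U_n$ at each $q>0$ tends to $1/\Phi(q)$, uniformly as $\varepsilon_n\to0$. By the continuity theorem [11, XIII.1], $U_n\to U$ vaguely, uniformly in the same sense.

Summing (15) with $q=1$ from the first entrance into an interval also gives

$$\sup_tU_n([t,t+1])\lesssim1. \tag{20}$$

*Step 4: moments.* Define

$$\psi_1(t)=e^t\mathbf 1_{\{t<0\}},\qquad\psi_{i+1}(t)=\psi_1(t)\int\psi_i(t+t')\,U(dt'),\qquad W_\sigma=\sum_nu_n\psi_1(s_n-\sigma).$$

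Each $\psi_i$ is $O_i(\psi_1)$ and is continuous away from $0$. By (20) and successive conditioning, every moment of $W_\sigma$ is bounded uniformly in $\sigma$. Each summand of $W_\sigma$ is $O(e^{-0.4\sigma})$.

Fix $i$, $l$ and an event $\mathcal E\in\mathcal F_l$. In the expansion of $W_\sigma^i$, terms with a repeated index or an index below $l$ have total expectation $o(1)$. By (20), terms with some $s_n<\sigma-L$ contribute $O_i(e^{-L})$.

In the other terms, order the indices and condition successively, starting from the last. For fixed $L$, all levels involved tend to zero as $\sigma\to\infty$. So Step 3 lets us replace each $U_n$ by $U$. The jump of $\psi_1$ is harmless because $U$ has no atoms. Letting $L\to\infty$ gives

$$\mathbb E[W_\sigma^i;\mathcal E]=i!\ \mathbb E\Big[\sum_nu_n\psi_i(s_n-\sigma);\mathcal E\Big]+o(1).$$

Now condition at stage $n(\sigma-L)$. Earlier stages contribute $O_i(e^{-L})$. For a point retained at that stage, the later ones contribute

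$$\int\psi_i(s_{n(\sigma-L)}-\sigma+t)\,U(dt)+o(1).$$

Unless $s_0\ge\sigma-L$, the shift $s_{n(\sigma-L)}-\sigma$ lies in $[-L,-L+K]$. Let $\sigma\to\infty$ and then $L\to\infty$. The renewal theorem gives

$$\mathbb E[W_\sigma^i;\mathcal E]\longrightarrow\mathbb P(\mathcal E\cap G_r)\,\frac{i!}{\Phi'(0)}\int\psi_i(t)\,dt. \tag{21}$$

The transforms $\hat\psi_i(q)=\int e^{qt}\psi_i(t)\,dt$ satisfy $\hat\psi_1(q)=1/(q+1)$ and $\hat\psi_{i+1}(q)=\hat\psi_i(q+1)/\Phi(q+1)$. Hence $\int\psi_i=1/(i\,\Phi(1)\cdots\Phi(i-1))$. The limit in (21) is therefore $\mathbb P(\mathcal E\cap G_r)$ times the right side of (13).

Both $W_\sigma$ and $G_r$ are measurable for $\mathcal F_\infty=\bigvee_l\mathcal F_l$. For an arbitrary measurable $\mathcal E$, approximate $\mathbb E[\mathbf 1_{\mathcal E}\mid\mathcal F_\infty]$ in $L^2$ by simple $\mathcal F_l$-measurable functions. The moment bounds then extend (21) to $\mathcal E$.

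Since $\Phi$ is increasing, the numbers in (13) are at most $C^i\,i!$, so they determine a unique law. By the method of moments, $W_\sigma\to Z$ in distribution, conditionally on any $\mathcal E\subset G_r$ of positive probability.

*Step 5: conclusion.* For fixed $\gamma>0$ and large $\sigma$, (14) gives

$$e^{-\gamma}W_{\sigma-\gamma}\le e^{-\sigma}\Sigma_\sigma\le W_\sigma.$$

With (18), this shows that $e^{-\sigma}\tau_{n(\sigma)}\to Z$ in distribution on $\mathcal E$. By (10), the same holds for $e^{-\sigma}\tau_{n(\sigma)-1}$.

Fix $t>0$ and take $\sigma=\log(k/t)$. Since $e_k$ is nonincreasing,

$$\tau_{n(\sigma)}\le te^\sigma\ \Rightarrow\ ke_k\le t+o(1),\qquad\tau_{n(\sigma)-1}\ge te^\sigma\ \Rightarrow\ ke_k\ge t-o(1).$$

Thus $ke_k\to Z$ in distribution. By (19), $Z>0$ almost surely. By strict concavity of $\Phi$, $\mathbb EZ^2/(\mathbb EZ)^2=\Phi'(0)/\Phi(1)>1$, so $Z$ is nonconstant. This proves assertion 2.

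Suppose that $ke_k$ converged on a subset of $G$ of positive area. By assertion 2, its limit would have the law of $Z$ on every further subset of positive area. Choose $t$ with $0<\mathbb P(Z\le t)<1$. Restricting to the points where the limit is at most $t$ gives a contradiction. This proves assertion 3. ∎

## 4 Examples and applications

**Example 4.1** (A polynomial instance). Let $f=x^2+y^4$, so that $p=1$. The map $N(\xi)=(\xi-1/\xi)/2$ preserves the Cauchy density, so $c_2=1/\pi$. From (5),

$$\Phi'(0)=\frac2\pi\int_0^\infty\log\frac{1+\eta^2}{3/4+\eta^2}\,d\eta=2-\sqrt3,\qquad\Phi(1)=\frac14.$$

Hence $\mathbb EZ=2+\sqrt3$ and $\operatorname{Var}Z=1$. The limit law of $k\|z^k\|$ has mean $1+\sqrt3/2$ and standard deviation exactly $1/2$.

**Example 4.2** (Flatter contact can be faster). Fix $\beta=6$. For every $1<\alpha<6$, the bound $\|z\|\lesssim\operatorname{dist}(z,X)^{1/6}$ holds near $0$ in the plane $\{t=0\}$, and its exponent cannot be improved. The typical rates nevertheless differ widely.

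| $\alpha$ | Typical order of the error | Leading factor |
|---|---|---|
| $6/5$ | $k^{-1/8}$ | deterministic |
| $2$ | $k^{-1/2}$ | random |
| $3$ | $k^{-2}$ | random |
| $4$ | $k^{-6}$ | random |
| $5$ | $k^{-20}$ | random |

So the exponent of a Hölder error bound does not determine the typical rate of cCRM.

**Example 4.3** (CRM and Polyak's step size). The proofs use only that $S$ is $\mathcal N$ composed with a fixed power of $M$, and that the error decreases to zero. Both theorems therefore hold, with the same constants and the same law, for two other methods:

- CRM on $X$ and $\{t=0\}$, whose map is $\mathcal N\circ M$ [1, Eq. (4.3) and Proposition 2.7];
- gradient descent on $f$ with Polyak's step size, whose map is $\mathcal N$.

## 5 Discussion

The threshold $\alpha=3/2$ enters the argument in two ways. The derivative of the Newton map along its 2-cycle is $2(\alpha-1)$, so the zigzag loses stability there. The progress made by one step near $\xi=0$ scales like $|\xi|^{-2(\alpha-1)}$, which ceases to be integrable at the same value. Rare steps thus dominate as soon as the dynamics becomes chaotic, and the two exponents agree at the threshold.

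Three questions remain open. The first is the case $\alpha=3/2$, where the 2-cycle is neutral and neither proof applies. The second is whether density one can be replaced by full measure. In Theorem 3.5 the main obstacle is the zero $\ell_*$ of $H'$, where a curve of starting points folds; we discard a small neighborhood of that fold in every cycle. The third concerns three or more orders of contact, where the fast dynamics can be multidimensional and Lemma 2.5 is no longer available.

## References

Statement numbers for [1] and [4] refer to the arXiv versions.

1. R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. N. Iusem, L.-R. Santos: The circumcentered-reflection method achieves better rates than alternating projections. Comput. Optim. Appl. 79 (2021). arXiv:2007.14466.
2. V. Baladi: *Positive Transfer Operators and Decay of Correlations*. World Scientific (2000).
3. R. Behling, Y. Bello-Cruz, L.-R. Santos: Circumcentering the Douglas–Rachford method. Numer. Algorithms 78 (2018).
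4. R. Behling, Y. Bello-Cruz, A. N. Iusem, L.-R. Santos: On the centralization of the circumcentered-reflection method. Math. Program. 205 (2024). arXiv:2111.07022.
5. Y. Bello-Cruz: Q-quadratic convergence of the centralized circumcentered-reflection method under a relative interior condition. arXiv:2604.11450 (2026).
6. J. Bertoin: *Lévy Processes*. Cambridge University Press (1996).
7. J. Bertoin, M.-E. Caballero: Entrance from 0+ for increasing semi-stable Markov processes. Bernoulli 8 (2002).
8. D. Davis, D. Drusvyatskiy: A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393 (2026).
9. D. Davis, D. Drusvyatskiy, L. Jiang: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024).
10. D. Dolgopyat: Limit theorems for partially hyperbolic systems. Trans. Amer. Math. Soc. 356 (2004).
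11. W. Feller: *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley (1971).
12. C. He, W. Gao, B. Jiang, M. Udell, S. Zhang: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231 (2025).
13. M. Hirata: Poisson law for Axiom A diffeomorphisms. Ergodic Theory Dynam. Systems 13 (1993).
14. L. Pronzato, H. P. Wynn, A. A. Zhigljavsky: *Dynamical Search*. Chapman & Hall/CRC (2000).
15. G. Strang: A chaotic search for $i$. College Math. J. 22 (1991).
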